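# On the Number of Gaussian Moments Needed for Mean Estimation under Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\alpha$ of the samples is contaminated, a Gaussian mean can be estimated with bias of order $\alpha$, whereas general sub-Gaussian distributions force the order $\alpha\sqrt{\log(1/\alpha)}$. Between these cases lie the sub-Gaussian distributions whose first $s$ standardized moments are Gaussian, which de Juan and Mazuelas considered in their study of the Median-of-Means (MoM). We ask how large $s$ must be for the Gaussian order to become attainable. The answer is of order $\sqrt{\log(1/\alpha)}$ for the best estimator, $\alpha^{-1}$ for the trimmed mean, and $\alpha^{-2}$ for MoM. We determine the minimax bias with its exact leading constant, uniformly in $s$. For example, zero skewness divides it by three. We also show that the best bias of MoM has order $\alpha+\alpha^{2/3}s^{-1/6}$, so the previously stated bound $\alpha^{s/(s+1)}$ does not hold uniformly over the class. The analysis of MoM rests on an asymptotically sharp Berry–Esseen inequality for distributions with $s$ Gaussian moments.

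## 1 Introduction

The Median-of-Means (MoM) estimator [1] splits a sample into blocks and returns the median of the block averages. De Juan and Mazuelas [2] analyzed its error when an adversary rewrites a fraction $\alpha$ of the data. They showed that MoM is minimax optimal for heavy tails, but that its asymptotic bias has order $\alpha^{2/3}$ for sub-exponential distributions, a loss they attribute to asymmetry.

Asymmetry also affects the best possible estimator. The optimal bias has order $\alpha$ for Gaussian and for symmetric sub-Gaussian data [3, 4]. For general sub-Gaussian data it has order $\alpha\sqrt{\log(1/\alpha)}$, which the trimmed mean attains [5].

To interpolate between these situations, [2] considers the class $\mathcal P^s_{\rm SG}$ of sub-Gaussian densities whose first $s$ standardized moments are Gaussian. Theorem 4.3 of [2] states that MoM has bias $O(\alpha^{s/(s+1)})$ in this class. This leads to the question studied here: *what is each Gaussian moment worth, and how many does an estimator need to reach the Gaussian order $\alpha$?* Table 1 gives the answer.

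**Table 1.** Worst-case asymptotic bias in $\mathcal P^s_{\rm SG}$, with each estimator optimally tuned. The last column is the order of $s$ that is necessary and sufficient for bias $O(\alpha)$.

| Estimator | Asymptotic bias | Moments needed |
|---|---|---|
| MoM | $\asymp\alpha+\alpha^{2/3}s^{-1/6}$ | $\alpha^{-2}$ |
| Trimmed mean | $\lesssim\alpha+1/s$, and $\gg\alpha$ if $\alpha s\to0$ | $\alpha^{-1}$ |
| Minimax | $\asymp\alpha+\alpha\sqrt{\log(1/\alpha)}/s$ | $\sqrt{\log(1/\alpha)}$ |

The analysis of MoM through normal approximation is due to Minsker [6]. For a block of $m$ samples, the Berry–Esseen theorem gives an approximation error $O(m^{-1/2})$, an order attained by lattice distributions [7]. The Chebyshev–Markov–Stieltjes inequalities give $O(s^{-1/2})$ [8]. Bounds that multiply $m^{-1/2}$ by a weak distance from one summand to the Gaussian are also known [9], and offer another route to the order $(ms)^{-1/2}$. We obtain the sharp constant, together with distributions that attain it.

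The closest work on the minimax problem is by Diakonikolas, Kane and Stewart [10], who compare a shifted Gaussian with distributions having $s$ standard Gaussian moments. Their construction hides shifts of order $\alpha\sqrt{\log(1/\alpha)}/s^2$. Their moment test, analyzed with Chebyshev polynomials, detects shifts of the order in the last row of Table 1. Thus that order and the polynomial method go back to [10] when the clean distribution is Gaussian. Here the clean distribution is any member of the class, and the upper and lower bounds agree in their leading constants.

The contributions are the following.

- We prove the Berry–Esseen bound $(1+o(1))\sqrt\pi/(2\sqrt{ms})$ as $s\to\infty$, uniformly in $m$, and show that its constant is optimal.
- We find the order of MoM's bias for every $s$, and its exact constant when $s\gg\log(1/\alpha)$. The lower bound is a counterexample to the uniform statement of [2, Thm. 4.3].
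- We show that no trimming level reaches the Gaussian order with $o(1/\alpha)$ moments.
- We find the minimax bias up to a factor $1+o(1)$, uniformly in $s$, and attain it with sub-Gaussian deviations and unknown variance.

Section 2 fixes the setting. Section 3 treats MoM and the trimmed mean, and Section 4 solves the minimax problem. Appendices A and B contain the proofs.

**Notations.** The variable $Z$ is standard Gaussian, with density $\gamma$ and distribution function $\Phi$. We write $\hat f(t)=\int e^{itx}f(x)\,dx$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $\alpha,s,m,n,\delta$ or the distribution. They may depend on the constant $\kappa$ below. We write $a\sim b$ when $a/b\to1$.

## 2 Preliminaries

### 2.1 Contamination model

Clean samples $X_1^*,\dots,X_n^*$ are drawn independently from a distribution $\mathrm p$ with unknown mean $\mu_{\rm p}$ and unknown variance $\sigma_{\rm p}^2$. An adversary who knows the samples and the estimator replaces at most $\alpha n$ of them, producing $X_1,\dots,X_n$. We write $\xi_i=(X_i^*-\mu_{\rm p})/\sigma_{\rm p}$ and $S_m=\xi_1+\dots+\xi_m$.

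**Definition 2.1** ([2]). Fix $\kappa\ge1$. For an integer $s\ge2$, the class $\mathcal P^s_{\rm SG}$ consists of the absolutely continuous distributions whose standardization $\xi$ satisfies
$$\mathbb E\xi^j=\mathbb EZ^j\quad(j=1,\dots,s),\qquad(\mathbb E|\xi|^r)^{1/r}\le\kappa\sqrt r\quad(r\ge2).$$

For $s=2$ this is the class of all sub-Gaussian densities with constant $\kappa$. For $s=3$ it is the subclass with zero skewness.

### 2.2 Minimax optimal mean estimators

The *asymptotic bias* of an estimator in $\mathcal P^s_{\rm SG}$ is the infimum of the numbers $t$ such that
$$\sup_{\mathrm p\in\mathcal P^s_{\rm SG}}\ \sup_{\text{attacks}}\ \mathbb P\big[|\hat\mu-\mu_{\rm p}|>t\sigma_{\rm p}\big]\to0\qquad(n\to\infty).$$
Its infimum over all estimators is the minimax bias $b^*(\alpha,s)$.

### 2.3 Median-of-Means and trimmed mean

For $n=km$, the estimator $\hat\mu_{\rm MoM}$ is the $\lceil k/2\rceil$-th smallest of the averages of $k$ disjoint blocks of size $m$. Its asymptotic bias for fixed $m$ is denoted by $b_m(\alpha,s)$.

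The trimmed mean at level $\beta\in[0,1/2)$ discards the $\lfloor\beta n\rfloor$ smallest and the $\lfloor\beta n\rfloor$ largest samples, and averages the rest. The infimum over $\beta$ of its asymptotic bias is denoted by $b_{\rm TM}(\alpha,s)$.

## 3 Sub-optimality of the MoM estimator and the trimmed mean

Throughout this section $s\ge3$. The results depend on the worst-case error of the normal approximation,
$$g_s(m)=\sup_{\mathrm p\in\mathcal P^s_{\rm SG}}\ \sup_x\big|\mathbb P[S_m\le x\sqrt m]-\Phi(x)\big|.$$

**Theorem 3.1.** *For all $s\ge3$ and $m\ge1$, we have $g_s(m)\asymp(ms)^{-1/2}$. As $s\to\infty$,*
$$g_s(m)\le(1+o(1))\frac{\sqrt\pi}{2\sqrt{ms}}\tag{1}$$
*uniformly in $m$, with asymptotic equality if $\log m=o(s)$. For $s\ge4$, the upper bounds hold for every distribution with $s$ Gaussian moments, without any tail or density assumption.*

*Sketch of proof.* Matching $s$ moments forces the characteristic function to be almost Gaussian up to frequency $(1-o(1))\sqrt{2s}$. A sharp smoothing inequality then gives (1). Conversely, these moments are almost blind to frequencies beyond $\sqrt{2s}$. A distribution in the class can therefore concentrate near a lattice of span close to $2\pi/\sqrt{2s}$. Details are in Appendices A.1 and B.1. ∎

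### 3.1 Upper bound for MoM

**Theorem 3.2.** *Let $\alpha m\le1/4$ and $k\ge32\log(2/\delta)$. For every $\mathrm p\in\mathcal P^s_{\rm SG}$ and every attack, with probability at least $1-\delta$,*
$$|\hat\mu_{\rm MoM}-\mu_{\rm p}|\le C\sigma_{\rm p}\left(\sqrt{\frac{\log(2/\delta)}n}+\alpha\sqrt m+\frac1{m\sqrt s}\right).$$

The proof is in Appendix A.2. The Gaussian moments reduce the coefficient of $1/m$ but leave its exponent unchanged. The next theorem shows that nothing more is possible.

### 3.2 Matching lower bounds for MoM

**Theorem 3.3.** *For every $s\ge3$ and $m\ge1$ there is $\mathrm p\in\mathcal P^s_{\rm SG}$ such that, with no contamination and any number of blocks,*
$$|\hat\mu_{\rm MoM}-\mu_{\rm p}|\ge\frac{c\,\sigma_{\rm p}}{m\sqrt s}\quad\text{almost surely}.\tag{2}$$
*Moreover, for $\alpha\le1/100$,*
$$\inf_m b_m(\alpha,s)\asymp\alpha+\alpha^{2/3}s^{-1/6}.$$
*This order is the same if the adversary does not know the blocks.*

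The proof is in Appendix B.1.

Theorem 4.3 of [2] takes $m\asymp\alpha^{-2/(s+1)}$ and asserts a bias $O(\alpha^{s/(s+1)})$ with constants independent of $\mathrm p$. For fixed $s$, inequality (2) shows that this block size has worst-case bias at least of order $\alpha^{2/(s+1)}$.

The discrepancy comes from the use in [2] of Johnston's inequality [11]. That inequality has a second term that depends on the density, and absolute continuity does not control this term uniformly. The rate of [2] remains valid for each fixed $\mathrm p$, by the Edgeworth expansion, if the constants may depend on $\mathrm p$.

When $s$ is large, we can also identify the constants.

**Theorem 3.4.** *Suppose that $\alpha\to0$ and $s/\log(1/\alpha)\to\infty$. If $\alpha m\to0$, then*
$$b_m(\alpha,s)\sim\alpha\sqrt{2\pi m}+\frac{\pi}{m\sqrt{2s}}.$$
*If $\alpha^2s\to0$, then*
$$\inf_m b_m(\alpha,s)\sim\frac{3\pi^{2/3}}{\sqrt2}\,\alpha^{2/3}s^{-1/6}.$$

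The proof is in Appendix B.2.

### 3.3 The trimmed mean

**Theorem 3.5.** *For $\alpha\le1/8$, we have $b_{\rm TM}(\alpha,s)\le C(\alpha+1/s)$. If $\alpha s\to0$, then $b_{\rm TM}(\alpha,s)/\alpha\to\infty$.*

The proof is in Appendices A.3 and B.3. Oscillations of the density at scale $s^{-1/2}$ can move a quantile by order $s^{-1/2}$, but they move an average of quantiles only by order $s^{-1}$. This accounts for the first two thresholds in Table 1.

## 4 Optimality of polynomial M-estimators

The minimax bias is described by one function of one variable.

**Definition 4.1.** Let $\mathcal B_\lambda$ be the set of entire functions of exponential type at most $\lambda$ that map $\mathbb R$ into $[-1,1]$. Define
$$\Lambda(\lambda)=\sup_{\psi\in\mathcal B_\lambda}\mathbb E\psi'(Z).$$

Lemma A.2 shows that $\Lambda$ is continuous and nondecreasing, that $\Lambda(\lambda)=\lambda e^{-\lambda^2/2}$ for $\lambda\le0.6$, and that $\Lambda(\lambda)\to\sqrt{2/\pi}$ as $\lambda\to\infty$. For $s\ge2$, put
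$$d=\text{the largest odd integer}\le s,\qquad R=\kappa\sqrt{2e\log(1/\alpha)},\qquad\lambda=d/R.$$

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are $\alpha_0,C>0$, depending only on $\eta$ and $\kappa$, with the following property. For all $s\ge2$ and $0<\alpha\le\alpha_0$ there is an estimator such that, for every $\mathrm p\in\mathcal P^s_{\rm SG}$, every attack, and $n\ge C\log(2/\delta)$,*
$$|\hat\mu-\mu_{\rm p}|\le\sigma_{\rm p}\left(C\sqrt{\frac{\log(2/\delta)}n}+\frac{(2+\eta)\alpha}{\Lambda(\lambda)}\right)$$
*with probability at least $1-\delta$. The estimator does not depend on $\sigma_{\rm p}$ or $\delta$.*

*Sketch of proof.* MoM supplies rough estimates of location and scale. We refine the location with an M-estimator whose score is an odd polynomial of degree at most $d$, bounded by one on an interval slightly larger than $[-R,R]$, and extended by constants outside it. The clean expectation of the score is $o(\alpha)$, and contamination changes its average by at most $2\alpha$. The largest possible expected slope is asymptotic to $\Lambda(\lambda)$. Details are in Appendix A.4. ∎

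**Theorem 4.2.** *For every $\eta\in(0,1)$ there are $\alpha_0,C>0$, depending only on $\eta$ and $\kappa$, with the following property. Let $s\ge2$, $0<\alpha\le\alpha_0$ and $n\ge C/\alpha$. For every estimator there are $\mathrm p\in\mathcal P^s_{\rm SG}$ and an attack such that*
$$|\hat\mu-\mu_{\rm p}|\ge\sigma_{\rm p}\frac{(2-\eta)\alpha}{\Lambda(\lambda)}$$
*with probability at least $1/3$.*

The proof is in Appendix B.4. Together, the two theorems give
$$b^*(\alpha,s)\sim\frac{2\alpha}{\Lambda(d/R)}\qquad\text{as }\alpha\to0,\text{ uniformly in }s\ge2.$$
In particular,
$$b^*(\alpha,s)\sim\frac{2\alpha R}{d}\,e^{d^2/(2R^2)}\quad\text{if }d\le0.6R,\qquad\quad b^*(\alpha,s)\sim\sqrt{2\pi}\,\alpha\quad\text{if }d/R\to\infty.$$

The case $d=1$ is the unrestricted sub-Gaussian class. To leading order, a Gaussian third moment divides its minimax bias by three, the fourth moment adds nothing, and the fifth raises the factor to five. Once $s\gg\sqrt{\log(1/\alpha)}$, the bias matches that of the median on exactly Gaussian data, including the constant.

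## 5 Conclusion

About $\sqrt{\log(1/\alpha)}$ Gaussian moments make a sub-Gaussian mean as resistant to contamination as a Gaussian one. MoM and the trimmed mean need polynomially many in $1/\alpha$, because they react to fine features of the distribution that low moments do not constrain. Two refinements remain undetermined: the exact constant for MoM when $s=O(\log(1/\alpha))$, and the exact order for the trimmed mean when $1\ll s\ll1/\alpha$.

## References

[1] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[2] X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. *NeurIPS*, 2025. arXiv:2510.07867.

[3] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35:73–101, 1964.

[4] A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

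[5] G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 49:393–410, 2021.

[6] S. Minsker. Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Stat.*, 13:5213–5252, 2019.

[7] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.*, 77:1–125, 1945.

[8] N. I. Akhiezer. *The Classical Moment Problem.* Oliver and Boyd, 1965.

[9] L. Mattner. A convolution inequality, yielding a sharper Berry–Esseen theorem for summands Zolotarev-close to normal. *Theory Probab. Math. Statist.*, 111, 2024.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] S. G. G. Johnston. A fast Berry–Esseen theorem under minimal density assumptions. arXiv:2305.18138.

[12] M. Hochbruck and C. Lubich. On Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.*, 34:1911–1925, 1997.

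[13] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.

[14] R. P. Boas. *Entire Functions.* Academic Press, 1954.

[15] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

[16] A. Maurer and M. Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. *NeurIPS*, 2021.

[17] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 70:1113–1130, 2001.

## A Proofs for Upper Bounds

The first lemma approximates $e^{itx/2}$ by a polynomial and then squares it. The residual estimate is of the kind used for Krylov approximations of matrix exponentials [12].

**Lemma A.1.** *Suppose that the first $2N$ moments of $\xi$ are standard Gaussian, and let $\phi$ be its characteristic function. For $|t|\le2\sqrt{N-1}$ and $\rho=t^2/(4N)$,*
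$$|\phi(t)-e^{-t^2/2}|\le6N(\rho e^{1-\rho})^{N/2}.$$

*Proof.* Let $e_j$ be the Hermite polynomials orthonormal for $\gamma$, so that $xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$. By assumption, $e_0,\dots,e_N$ are also orthonormal for the law of $\xi$. Put
$$a_j(u)=e^{-u^2/2}\frac{(iu)^j}{\sqrt{j!}},\qquad v_u=\sum_{j<N}a_j(u)e_j.$$
Since $a_j'=i(\sqrt j\,a_{j-1}+\sqrt{j+1}\,a_{j+1})$,
$$ixv_u-\partial_uv_u=i\sqrt N\,(a_{N-1}e_N-a_Ne_{N-1}).$$
On $0\le u\le\sqrt{N-1}$, the function $|a_{N-1}|$ is nondecreasing and is at least $|a_N|$. Integrating $\partial_u(e^{-iux}v_u)$ from $v_0=1$ gives, in the $L^2$ norm of either law,
$$\|e^{iux}-v_u\|\le\sqrt{2N}\,u\,|a_{N-1}(u)|=\sqrt2\,N|a_N(u)|.$$

Also $\|v_u\|\le1$. By Cauchy–Schwarz, the expectations of $e^{2iux}$ and $v_u^2$ differ by at most $2\sqrt2N|a_N(u)|$ under either law. The expectation of $v_u^2$ is the same under both laws. Take $u=|t|/2$ and use $N!\ge(N/e)^N$. ∎

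### A.1 Proof of the upper bounds in Theorem 3.1

For bounded $s$ the Berry–Esseen theorem suffices, since $\mathbb E|\xi|^3\le C$. If $s\ge4$, this bound already follows from $\mathbb E\xi^4=3$.

For large $s$, set $N=\lfloor s/2\rfloor$ and $\omega=2\sqrt{N-N^{3/4}}\sim\sqrt{2s}$. For $|t|\le\omega$ we have $\rho e^{1-\rho}\le\min\{t^2,e^{-1/(2\sqrt N)}\}$. Lemma A.1 gives
$$|\phi(t)-e^{-t^2/2}|\le\tau\min(1,t^4),\qquad\tau=6Ne^{-(N-4)/(4\sqrt N)}.\tag{3}$$
Once $\tau\le0.1$, this implies $|\phi(t)|\le e^{-\min(1,t^2)/4}$. Hence
$$|\phi(t)^m-e^{-mt^2/2}|\le m\tau\min(1,t^4)\,e^{-(m-1)\min(1,t^2)/4}\qquad(|t|\le\omega).$$

We use the smoothing inequality that comes from Beurling's majorant of the sign function [13]. If distribution functions $F_1,F_2$ have characteristic functions $\phi_1,\phi_2$, and $F_2$ has a density bounded by $M$, then
$$\|F_1-F_2\|_\infty\le\frac{\pi M}\omega+\int_{-\omega}^{\omega}\frac{|\phi_1(t)-\phi_2(t)|}{|t|}\,dt.$$
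For $S_m$ and $\sqrt mZ$, the right-hand side is at most
$$\frac{\pi}{\omega\sqrt{2\pi m}}+\frac{C\tau\log\omega}{m}.$$
Since $\tau$ decays faster than every power of $s$, this proves (1). ∎

### A.2 Proof of Theorem 3.2

Let $y=\alpha m+\sqrt{\log(2/\delta)/(2k)}\le3/8$. Suppose that $\mathbb P[S_m>t]$ and $\mathbb P[S_m<-t]$ are both less than $1/2-y$.

By Hoeffding's inequality, with probability at least $1-\delta$, fewer than $(1/2-\alpha m)k$ clean standardized block sums lie on each side of $[-t,t]$. The adversary changes at most $\alpha mk$ blocks, so
$$|\hat\mu_{\rm MoM}-\mu_{\rm p}|\le\sigma_{\rm p}t/m.$$
If $g_s(m)\le1/16$, take any $t>\sqrt m\,\Phi^{-1}(1/2+y+g_s(m))$. Otherwise take $t=3\sqrt m\le48\sqrt m\,g_s(m)$, which is admissible by Chebyshev's inequality. Theorem 3.1 completes the proof. ∎

Letting $k\to\infty$ in this argument also gives
$$b_m(\alpha,s)\le m^{-1/2}\Phi^{-1}\big(1/2+\alpha m+g_s(m)\big)\tag{4}$$
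whenever the argument of $\Phi^{-1}$ is less than one.

### A.3 Proof of the upper bound in Theorem 3.5

Let $F$ and $Q$ be the distribution and quantile functions of $\xi$. Put $G(x)=\mathbb E(\xi-x)_+-\mathbb E(Z-x)_+$. Then $G$ is integrable, $G'=F-\Phi$, and $|\hat G(t)|=|\phi(t)-e^{-t^2/2}|/t^2$.

For large $s$, take $\omega$ as in Appendix A.1. Choose a probability density $K$ with Fourier support in $[-\omega,\omega]$ and $\int|x|K(x)\,dx\le C/\omega$. By Theorem 3.1 and (3),
$$\|G\|_\infty\le\|G-G*K\|_\infty+\|G*K\|_\infty\le Cg_s(1)/\omega+C\tau\le C/s.$$
For bounded $s$ this estimate is trivial. The identity
$$\int_a^1Q(u)\,du=\min_x\{(1-a)x+\mathbb E(\xi-x)_+\}\tag{5}$$
now shows that the integrals of $Q$ and $\Phi^{-1}$ over any interval differ by at most $C/s$.

An attack moves each order statistic by at most $\alpha n$ ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality, the bias at level $\beta=1/4$ is therefore at most
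$$\sup_{\mathrm p,\pm}\ 2\left|\int_{1/4\pm\alpha}^{3/4\pm\alpha}Q(u)\,du\right|\le C(\alpha+1/s).\qquad∎$$

### A.4 Proof of Theorem 4.1

For odd $d$ and $T>0$, let
$$D_d(T)=\max\{\mathbb EP'(Z):\ \deg P\le d,\ |P|\le1\text{ on }[-T,T]\}.$$
Taking odd parts shows that the maximizer can be chosen odd, and that allowing degree $d+1$ does not change the maximum.

Bernstein's bound on ellipses gives $|P(z)|\le e^{d\operatorname{arsinh}(|z|/T)}$ for every admissible $P$ and $z\in\mathbb C$. Together with Cauchy's estimates, it yields
$$|P(z)|\le e^{\lambda|z|},\qquad|P^{(j)}(z)|\le j!\,e\lambda^je^{\lambda|z|}\qquad\text{whenever }\lambda\ge d/T.\tag{6}$$

The next lemma uses Levitan's periodization and an interpolation formula of Riesz–Boas type; see [14].

**Lemma A.2.**

1. *$\Lambda$ is continuous and nondecreasing, $\lambda e^{-\lambda^2/2}\le\Lambda(\lambda)\le\lambda$, and $\Lambda(\infty)=\sqrt{2/\pi}$. Consequently $\Lambda(a\lambda)/\Lambda(\lambda)\to1$ as $a\to1$, uniformly in $\lambda>0$.*
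2. *For fixed $A$, we have $D_d(T)\sim\Lambda(d/T)$ as $T\to\infty$, uniformly over odd $d\le AT$.*
3. *$\Lambda(\lambda)=\lambda e^{-\lambda^2/2}$ for $\lambda\le0.6$.*

*Proof.* (1) The two bounds follow from the choice $\sin(\lambda x)$ and from Bernstein's inequality $\|\psi'\|_\infty\le\lambda$. Since $\mathbb E\psi'(Z)=\mathbb EZ\psi(Z)$, we have $\Lambda\le\mathbb E|Z|$. Fejér means of the sign function approach this value. Dilation maps $\mathcal B_\lambda$ onto $\mathcal B_{a\lambda}$ and acts continuously on $x\gamma(x)$ in $L^1$, which proves continuity.

(2) Passing to subsequences, assume $d/T\to\lambda_0$. If $\lambda_0=0$, then (6) gives $\mathbb EP'(Z)=P'(0)+O(d^2/T^2)$. Bernstein's inequality gives $P'(0)\le d/T$. A rescaled Chebyshev polynomial attains equality because $d$ is odd.

Suppose $\lambda_0>0$. By (6), the maximizers form a normal family whose limits lie in $\mathcal B_{\lambda_0}$. Dominated convergence gives $\limsup D_d(T)\le\Lambda(\lambda_0)$.

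For the converse, take an odd $\psi\in\mathcal B_{\lambda'}$ with $\lambda'<\lambda_0$. Let $K(\theta)=\sin^2\theta/\theta^2$, which satisfies $\sum_jK(\theta+j\pi)=1$, and set
$$U_T(\theta)=\sum_{j\in\mathbb Z}(-1)^j\psi\big(T(\theta+j\pi)\big)K(\theta+j\pi).$$
This function is odd and bounded by one. By the Paley–Wiener theorem, it is a trigonometric polynomial with odd frequencies of size at most $\lambda'T+2$. For large $T$ it therefore equals $P(T\sin\theta)$ for an admissible $P$.

Since $|U_T(\theta)-\psi(T\theta)|\le2(1-K(\theta))$, these polynomials converge pointwise to $\psi$. Thus $\liminf D_d(T)\ge\Lambda(\lambda')$, and we let $\lambda'\uparrow\lambda_0$.

(3) Put $f(t)=te^{-t^2/2}$ and $x_j=(j+1/2)\pi/\lambda$. On $[0,\lambda]$ we have the absolutely convergent expansion $f(t)=\sum_{j\ge0}c_j\sin(x_jt)$, where
$$c_j=\frac2{\lambda x_j^2}\left((-1)^jf'(\lambda)-\int_0^\lambda f''(t)\sin(x_jt)\,dt\right).$$
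For $\lambda\le0.6$, we have $\int_0^\lambda|f''|=1-f'(\lambda)<f'(\lambda)$. Hence $c_j$ has sign $(-1)^j$, and $\sum|c_j|=f(\lambda)$.

The expansion says that $\mathbb EZ\psi(Z)=\sum c_j\psi(x_j)$ for $\psi(x)=\sin(tx)$ with $0\le t\le\lambda$. The bounded approximants $U_T(x/T)$ extend this identity to every odd $\psi\in\mathcal B_{\lambda'}$ with $\lambda'<\lambda$. Therefore $\Lambda(\lambda')\le f(\lambda)$, and part (1) finishes the proof. ∎

*Proof of Theorem 4.1.* Choose $A$ so that $\Lambda(A-1)\ge(1-\eta/8)\Lambda(\infty)$. If $d>AR$, replace $d$ by the largest odd integer not exceeding $AR$. It then suffices to prove the theorem for $\lambda\le A$, with $\eta/4$ in place of $\eta$.

We take $\varepsilon$ small in terms of $A$ and $\eta$, and then $\alpha_0$ small. Constants in $O(\varepsilon)$ depend only on $A$.

**The estimator.** Apply MoM with a large constant block size to the samples $X_i$, obtaining $\tilde\mu$. Apply it also to the variables $(X_{2i}-X_{2i-1})^2/2$, obtaining $\tilde\sigma^2$. The clean versions of these variables have mean $\sigma_{\rm p}^2$ and variance at most $C\sigma_{\rm p}^4$. Chebyshev's and Hoeffding's inequalities, used as in Appendix A.2, give
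$$|\tilde\mu-\mu_{\rm p}|\le\varepsilon\tilde\sigma,\qquad|\sigma_{\rm p}/\tilde\sigma-1|\le\varepsilon\tag{7}$$
with probability at least $1-\delta/2$.

Let $T=(1+3\varepsilon)R$, and let $P$ be an odd maximizer for $D=D_d(T)$. By Lemma A.2, $D\asymp\lambda$. Define $\psi(x)=P(\max\{-T,\min\{x,T\}\})$. Let $\hat\mu$ be the smallest solution $\theta$ of
$$\frac1n\sum_{i=1}^n\psi\left(\frac{X_i-\theta}{\tilde\sigma}\right)=0,\qquad|\theta-\tilde\mu|\le2\varepsilon\tilde\sigma.\tag{8}$$
If $\tilde\sigma=0$ or no solution exists, set $\hat\mu=\tilde\mu$.

Write $u=(\mu_{\rm p}-\theta)/\tilde\sigma$ and $v=\sigma_{\rm p}/\tilde\sigma$. On the event (7), the clean summands in (8) are $\psi(v\xi_i+u)$ with $|u|\le3\varepsilon$ and $|v-1|\le\varepsilon$. The following estimates are uniform on this rectangle.

**The expectation.** Moment matching, oddness of $P$, and the bound on $P''$ in (6) give
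$$\mathbb EP(v\xi+u)=\mathbb EP(vZ+u)=uD(1+O(\varepsilon)).$$
The functions $P$ and $\psi$ agree at $v\xi+u$ unless $|\xi|>(1+\varepsilon)R$. For $x^2\ge2e\kappa^2$, Markov's inequality with $r=x^2/(e\kappa^2)$ gives $\mathbb P[|\xi|>x]\le e^{-x^2/(2e\kappa^2)}$. The exceptional event thus has probability at most $\alpha^{(1+\varepsilon)^2}$. By (6) and Hölder's inequality,
$$|\mathbb E(\psi-P)(v\xi+u)|\le C\alpha^{1+\varepsilon}\le\varepsilon\alpha.$$

**The fluctuations.** Let $W$ be the supremum over the rectangle of
$$\left|\frac1n\sum_i\psi(v\xi_i+u)-\mathbb E\psi(v\xi+u)\right|.$$
By (6) and $|\psi|\le1$, we have $|\psi(x)|\le e^2\lambda|x|$. Both the envelope of this two-parameter family and its Lipschitz constant in $(u,v)$ are at most $C\lambda(1+|\xi|)e^{2A|\xi|}$, whose $L^2$ norm is at most $C\lambda$. The bracketing bound for Lipschitz parametric families [15, Ex. 19.7 and Cor. 19.35] gives $\mathbb EW\le C\lambda/\sqrt n$.

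Replacing $\xi_i$ by $\xi_i'$ changes $W$ by at most $C\lambda(1+|\xi_i|+|\xi_i'|)/n$. The martingale differences of $W$ are therefore conditionally sub-Gaussian with parameter $C\lambda/n$, as in [16]. Hence $W\le C\lambda\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/2$.

**The solution.** Contamination changes the average in (8) by at most $2\alpha$. That average therefore differs from $uD(1+O(\varepsilon))$ by at most
$$E=(2+\varepsilon)\alpha+C\lambda\sqrt{\log(2/\delta)/n}.$$
Since $\lambda\ge1/R$, the assumptions on $\alpha$ and $n$ ensure $E/D\le\varepsilon/2$. At the two endpoints of the interval in (8), the values of $u$ have opposite signs and $|u|\ge\varepsilon$. A solution therefore exists, and every solution satisfies
$$|\theta-\mu_{\rm p}|\le(1+O(\varepsilon))\,\sigma_{\rm p}E/D.$$
By Lemma A.2, $D/\Lambda(\lambda)$ is arbitrarily close to one when $\varepsilon$ and $\alpha_0$ are small. ∎

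## B Proofs for Lower Bounds

To verify the sub-Gaussian condition, we use the following consequence of Gaussian hypercontractivity:
$$\mathbb E|Z+a|^r\le(r-1+a^2)^{r/2}\le e^{-(1-a^2)/2}\,r^{r/2}\qquad(r\ge2).\tag{9}$$

Let $\mathcal H_s=\{P\gamma:\deg P\le s\}$. This space is spanned by the orthonormal Hermite functions $\chi_0,\dots,\chi_s$. They satisfy $-\chi_j''+x^2\chi_j=(2j+1)\chi_j$ and $\hat\chi_j=\sqrt{2\pi}\,i^j\chi_j$. The first identity and $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ give
$$\|f'\|_2\le\sqrt{2s+1}\,\|f\|_2,\qquad\|f\|_\infty\le s\|f\|_2\qquad(f\in\mathcal H_s).\tag{10}$$

Mehler's formula states that, for $u>0$,
$$\sum_{j\ge0}e^{-2uj}\chi_j(t)^2=\frac{e^{-t^2\tanh u}}{\sqrt{\pi(1-e^{-4u})}}.$$
Given $\eta>0$, choose $u$ with $\tanh u>u/(1+\eta)$. Cauchy–Schwarz then yields
$$|\hat f(t)|\le C_\eta e^{-c_\eta t^2}\|f\|_2\qquad\text{for }f\in\mathcal H_s\text{ and }t^2\ge2(1+\eta)s.\tag{11}$$

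The next lemma constructs distributions with exactly matching moments near a lattice. Its first part follows the principle that sampling inequalities yield positive quadrature rules [17].

**Lemma B.1.** *Let $J$ be a bounded interval of positive length.*

1. *There is an absolute constant $c_0\in(0,1/4]$ such that, for every $s\ge3$ and $h=c_0/\sqrt s$, some standardized $\mathrm p\in\mathcal P^s_{\rm SG}$ satisfies $\mathrm p(J+h\mathbb Z)=1$.*
2. *For $\eta\in(0,1)$, $s\ge s_0(\eta)$ and $h=(1-\eta)\pi\sqrt{2/s}$, some standardized $\mathrm p\in\mathcal P^s_{\rm SG}$ satisfies $\mathrm p(J+h\mathbb Z)\ge1-e^{-c_\eta s}$.*

*Proof.* For $a\in J$, put $\nu_a=h\sum_{x\in a+h\mathbb Z}\delta_x$ and $E_a(f)=\int f\,d\nu_a-\int f\,dx$. Comparing the sum with the integral gives
$$|E_a(f)|\le h\|f'\|_1.\tag{12}$$
Let $\omega=2\pi/h$. Poisson summation and (11), with $\eta=1$ in the first case, also give
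$$|E_a(f)|\le\sum_{j\ne0}|\hat f(j\omega)|\le Ce^{-c\omega^2}\|f\|_2\qquad(f\in\mathcal H_s).\tag{13}$$

(1) For small $c_0$, inequalities (10) and (12) imply $\int f^2d\nu_a\ge\frac12\|f\|_2^2$ on $\mathcal H_s$. Hence there is a unique $w_a\in\mathcal H_s$ with $\int fw_a\,d\nu_a=E_a(f)$ for all $f\in\mathcal H_s$.

Taking $f=w_a$ and using (10) and (13) gives $\|w_a\|_\infty\le2Cse^{-c\omega^2}$. This is at most $0.1$ for every $s$ if $c_0$ is small enough. Set
$$\mathrm p_a=(1-w_a)\gamma\,\nu_a.$$

(2) Now choose $w_a\in\mathcal H_s$ with $\int fw_a\,dx=E_a(f)$ on $\mathcal H_s$. Then $\|w_a\|_\infty\le\theta:=Cse^{-c\omega^2}$. Set
$$\mathrm p_a=(1-\theta)\gamma\,\nu_a+\big(\theta-(1-\theta)w_a\big)\gamma\,dx.$$
For large $s$, the second term is nonnegative and has mass at most $2\theta\le e^{-c_\eta s}$.

In both cases, $\mathrm p_a$ is nonnegative and $\int P\,d\mathrm p_a=\mathbb EP(Z)$ whenever $\deg P\le s$. In particular, it is a standardized probability distribution. Since $h\le1/4$, inequalities (9) and (12) give
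$$\int|x|^r\gamma\,d\nu_a\le e^{-1/2}r^{r/2}+\frac{4h}{\sqrt{2\pi}}(r/e)^{r/2}\le0.76\,r^{r/2}.$$
Thus $\int|x|^rd\mathrm p_a\le r^{r/2}$ for all $r\ge2$.

Finally, $w_a$ depends continuously on $a$. Averaging $\mathrm p_a$ uniformly over $a\in J$ preserves these moment properties and gives an absolutely continuous distribution. ∎

### B.1 Proof of Theorem 3.3 and of the lower bounds in Theorem 3.1

Apply Lemma B.1(1) with $J=[h/(4m),3h/(4m)]$. Then $S_m\in[h/4,3h/4]+h\mathbb Z$ almost surely. Every block average is therefore at distance at least $h/(4m)$ from the mean, which proves (2).

The variable $\sqrt mZ$ gives mass at least $c/\sqrt{ms}$ to $(-h/4,h/4)$, whereas $S_m$ gives it none. Hence $g_s(m)\gtrsim(ms)^{-1/2}$.

Next take Gaussian data, and replace $\lfloor\alpha n\rfloor$ randomly chosen samples by arbitrarily large values. This attack does not use the blocks. A fraction $(1-\alpha)^m+o(1)$ of the blocks stays clean. MoM then converges to the quantile of $N(0,1/m)$ at level
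$$\tfrac12(1-\alpha)^{-m}\ge\tfrac12(1+\alpha m),$$
or diverges if this level is at least one. It follows that
$$b_m(\alpha,s)\ge\max\left\{\alpha\sqrt m,\frac c{m\sqrt s}\right\}\gtrsim\alpha+\alpha^{2/3}s^{-1/6}.\tag{14}$$
Theorem 3.2 with $m=\lceil(\alpha^2s)^{-1/3}\rceil$ gives the matching upper bound. This proves Theorem 3.3.

For the sharp constant, assume $s\to\infty$ and $\log m=o(s)$. Fix a small $\eta>0$ and put $h_0=\pi\sqrt{2/s}$. Given any $u\in\mathbb R$, apply Lemma B.1(2) with $J=[(u-\eta h)/m,u/m]$. If all $m$ summands lie in $J+h\mathbb Z$, their sum avoids $(u,u+(1-\eta)h)$. Thus
$$\mathbb P\big[u<S_m\le u+(1-2\eta)h_0\big]\le me^{-c_\eta s}=o\big((ms)^{-1/2}\big).\tag{15}$$

Take $u=0$ and compare with the Gaussian distribution at both endpoints. This gives
$$2g_s(m)\ge(1-2\eta-o(1))\frac{h_0}{\sqrt{2\pi m}}=(1-2\eta-o(1))\sqrt{\frac\pi{ms}}.$$
Letting $\eta\to0$ proves asymptotic equality in (1). ∎

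### B.2 Proof of Theorem 3.4

The upper bound follows from (1) and (4). For the lower bound, note that $\log m\le\log(1/\alpha)=o(s)$. Put
$$z=\sqrt m\,\Phi^{-1}(1/2+\alpha m),\qquad u=z-(1+\eta)h_0/2,$$
and take the distribution in (15). Since $z/\sqrt m\to0$, inequalities (1) and (15) give
$$\mathbb P\big[S_m\le z+(1-5\eta)h_0/2\big]\le\frac12+\alpha m-(\eta-o(1))\frac{h_0}{2\sqrt{2\pi m}}<\frac12+\alpha m.$$

Let the adversary make the $\lfloor\alpha n\rfloor$ smallest block averages arbitrarily large, using one sample per block. By the law of large numbers,
$$b_m(\alpha,s)\ge\frac zm+(1-5\eta)\frac{h_0}{2m}\ge\alpha\sqrt{2\pi m}+(1-5\eta)\frac\pi{m\sqrt{2s}}.$$
Letting $\eta\to0$ proves the first assertion.

By (14) and Theorem 3.3, a minimizing block size satisfies $m\lesssim\alpha^{-2/3}$, so the first assertion applies to it. The function $a\sqrt m+b/m$ has minimum $\frac32(2a^2b)^{1/3}$ at $m=(2b/a)^{2/3}$. For $a=\alpha\sqrt{2\pi}$ and $b=\pi/\sqrt{2s}$, this minimizer tends to infinity when $\alpha^2s\to0$. Rounding it to an integer therefore does not affect the leading constant. ∎

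### B.3 Proof of the lower bound in Theorem 3.5

Suppose that $\alpha s\to0$ and that, along a subsequence, some level $\beta$ has bias at most $M\alpha$ for a fixed $M$. Constants in this proof may depend on $M$.

Take Gaussian data and make the smallest $\lfloor\alpha n\rfloor$ samples arbitrarily large. If $\beta<\alpha$, the bias is infinite. Otherwise it is at least
$$\int_{1-\beta-\alpha}^{1-\beta+\alpha}\Phi^{-1}(u)\,du\ge2\alpha\,\Phi^{-1}(1-\beta-\alpha).$$
Hence $z=\Phi^{-1}(1-\beta)$ is bounded.

Let $\omega_0=C_1\sqrt s$, with $C_1$ large. If $z<1/\omega_0$, put $\omega=\omega_0$. Otherwise choose $\omega\in[\omega_0,5\omega_0]$ with $|\sin(\omega z)|=1$.

Let $w\in\mathcal H_s$ satisfy $\int fw\,dx=\int f(x)\sin(\omega x)\,dx$ for all $f\in\mathcal H_s$. By (10) and (11), $\|w\|_\infty\le C\omega^{-3}\le1$. For $0<\varepsilon\le1/4$, the density
$$\gamma(x)\big(1+\varepsilon\sin(\omega x)-\varepsilon w(x)\big)$$
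has $s$ Gaussian moments and lies between $\gamma/2$ and $3\gamma/2$. By (9), it belongs to $\mathcal P^s_{\rm SG}$.

Define $G$ and $Q$ as in Appendix A.3. For $|x|\le z$, integration by parts gives
$$G'(x)=-\frac{\varepsilon\gamma(x)\cos(\omega x)}{\omega}+O(\varepsilon\omega^{-2}),\qquad G(x)=-\frac{\varepsilon\gamma(x)\sin(\omega x)}{\omega^2}+O(\varepsilon\omega^{-3}).$$

If $z<1/\omega_0$, the first formula implies $Q(\Phi(x))\ge x+c\varepsilon/\omega$ on $[-z,z]$. The bias without contamination is then at least $c\varepsilon/\omega$.

Otherwise use (5) with $a=\Phi(\pm z)$. The convex function being minimized has derivative $O(\varepsilon/\omega)$ at $\pm z$, and its second derivative is at least $\gamma/2$. Its minimum therefore differs from its value at $\pm z$ by $O(\varepsilon^2/\omega^2)$. Consequently,
$$\left|\int_\beta^{1-\beta}Q(u)\,du\right|\ge|G(-z)-G(z)|-\frac{C\varepsilon^2}{\omega^2}\ge\frac{\varepsilon}{\omega^2}\left(2\gamma(z)-\frac C\omega-C\varepsilon\right).$$

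Fix $\varepsilon$ small and $C_1$ large. In both cases the bias is at least $c/s$, which eventually exceeds $M\alpha$. This is a contradiction. ∎

### B.4 Proof of Theorem 4.2

Fix a small $\varepsilon>0$. We construct $\mathrm p_\pm\in\mathcal P^s_{\rm SG}$ with variance one, means $\pm\Delta$, and total variation distance at most $2(1-\varepsilon)\alpha$.

Such a pair suffices. Both distributions are within distance $(1-\varepsilon)\alpha$ of their midpoint. By maximal coupling and Chebyshev's inequality, when $n\ge C/\alpha$ the adversary can turn either sample into an i.i.d. sample from the midpoint, except with probability $1/6$. On a sample from the midpoint, one of the events $\hat\mu\le0$ and $\hat\mu\ge0$ has probability at least $1/2$. Under one of $\mathrm p_\pm$, the error is thus at least $\Delta$ with probability at least $1/3$.

Choose $A$ with $\Lambda(A)\ge(1-\varepsilon)\sqrt{2/\pi}$. If $\lambda>A$, the Gaussians $N(\pm\Delta,1)$ with $\Delta=(1-\varepsilon)\sqrt{2\pi}\,\alpha$ give the result. Assume from now on that $\lambda\le A$, and put
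$$T=(1-\varepsilon)R,\qquad D=D_d(T),\qquad\Delta=\frac{2(1-2\varepsilon)\alpha}D.$$
By Lemma A.2, $D\asymp\lambda\ge1/R$, so $\Delta\le C\alpha R\to0$. All limits below are uniform in $s$.

**The difference of the densities.** On polynomials of degree at most $s$, with the supremum norm on $[-T,T]$, consider
$$\mathcal L(P)=\mathbb EP(Z+\Delta)-\mathbb EP(Z-\Delta)=\int_{-\Delta}^{\Delta}\mathbb EP'(Z+u)\,du.$$
This functional vanishes on even polynomials. By (6), its norm is at most $2\Delta(D+C\lambda^2\Delta)=2\Delta D(1+o(1))$.

By duality, a functional on a finite-dimensional subspace of $L^\infty$ is represented by $L^1$ functions with norm arbitrarily close to its own. Hence there is a function $q$, supported on $[-T,T]$, such that
$$\int Pq\,dx=\mathcal L(P)\quad(\deg P\le s),\qquad\|q\|_1\le4(1-\varepsilon)\alpha.$$
Since $\mathcal L(1)=0$, its positive and negative parts $q_\pm$ each have integral at most $2(1-\varepsilon)\alpha$.

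**The common part.** Write $\gamma_\Delta(x)=\gamma(x-\Delta)$. Chebyshev's growth bound and the Legendre expansion give, for $\deg P\le s$,
$$\sup_{[-T,T]}|P|\le(2T)^s(s+1)^2\int_{-1}^1|P|\le(CR)^s\|P\gamma_\Delta\|_1.$$
Since $s\le AR+1$, we have $(CR)^s=\alpha^{-o(1)}$. By the Hahn–Banach theorem there is a function $w$ with $\|w\|_\infty\le\alpha^{1-o(1)}$ such that
$$\int Pw\gamma_\Delta\,dx=\int Pq_+\,dx\qquad(\deg P\le s).$$
Define
$$\mathrm p_\pm=(1-w)\gamma_\Delta+q_\pm.$$
These functions are nonnegative for small $\alpha$. The moments of $\mathrm p_+$ of orders $0,\dots,s$ are those of $N(\Delta,1)$. Since $\mathrm p_+-\mathrm p_-=q$, the corresponding moments of $\mathrm p_-$ are those of $N(-\Delta,1)$. Their total variation distance is $\|q\|_1/2\le2(1-\varepsilon)\alpha$.

**The sub-Gaussian condition.** For all $x,r>0$ we have $x^r\le e^{x^2/(2e\kappa^2)}(\kappa\sqrt r)^r$. Also $T+\Delta\le(1-\varepsilon/2)R$ for small $\alpha$. Together with (9), this gives, uniformly in $r\ge2$,
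$$\frac{\int|x\mp\Delta|^r\,\mathrm p_\pm(x)\,dx}{(\kappa\sqrt r)^r}\le(1+\|w\|_\infty)\,e^{-(1-4\Delta^2)/2}+2\alpha^{1-(1-\varepsilon/2)^2}=e^{-1/2}+o(1).$$
Thus $\mathrm p_\pm\in\mathcal P^s_{\rm SG}$. Finally, Lemma A.2 gives $\Delta\ge(2-\eta)\alpha/\Lambda(\lambda)$ when $\varepsilon$ and $\alpha_0$ are small enough. ∎
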